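# The Convergence Rate Alone Bounds the Effect of Disturbances on Gradient Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence is usually proved for exact gradients, whereas algorithms run with inexact ones. Converse Lyapunov theorems bridge this gap, but they introduce a constant that depends on the algorithm and whose available estimate is exponential in the settling time. This article removes that constant for gradient methods with constant coefficients and arbitrary memory. Suppose that such a method converges with asymptotic rate $\rho<1$ on every $\mu$-strongly convex, $L$-smooth function. We show that gradient errors of size $\delta$ then add at most $3\delta/((L-\mu)(1-\rho)^2)$ to an explicit bound of order $\rho^k$ on the distance to the minimizer. No coefficient, Lipschitz constant, or transient bound of the method enters. Consequently, every accelerated method of this kind has the smallest possible disturbance gain, up to a constant factor. For distributed algorithms the exponent $2$ becomes $5/2$, for any network and any number of agents. Both exponents are sharp.

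## 1. Introduction

An algorithm inside a larger system receives gradients that are quantized, outdated, noisy, or influenced by its own past decisions. The systems theory of algorithms [2] aims at guarantees that survive these effects. Ideally, they would follow from the guarantee already known for the algorithm in isolation.

Er, Trimpe, and Muehlebach [1] proposed converse Lyapunov theorems for this purpose. Their bound preserves the nominal rate and multiplies the disturbances by the Lipschitz constant $L_V$ of a Lyapunov function. They estimate $L_V$ by a multiple of $(L_f/\tau)^K$. Here $L_f$ is the Lipschitz constant of one iteration, $\tau$ is the rate, and $K$ is the number of iterations needed to absorb the transient. Their applications therefore carry $L_V$ as an undetermined factor, which might dominate the dependence on the condition number. The quantitative question remains: *how fragile can an algorithm be if its rate is all that we know?*

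We answer this question, up to constant factors, for time-invariant gradient methods. We use one piece of information that [1] does not: a convergence guarantee holds for a whole class of objectives. Our contributions are threefold. First, we bound the overshoot and the effect of each gradient error in terms of $\mu$, $L$, and $\rho$ only. Second, we extend the bound to distributed algorithms. Third, we construct algorithms showing that the worst possible gain has order $(1-\rho)^{-2}$ for one agent and $(1-\rho)^{-5/2}$ for networks.

**Application: Limited Communication.** Any time-invariant method with a known rate can be combined with event-based communication. The resulting accuracy is an explicit function of the threshold.

**Application: Decision-Dependent Data.** Every accelerated time-invariant method stays accelerated when the data react to the iterate with a sensitivity of order $\mu$. This order is the largest possible.

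**Application: Injected Noise.** The bounds hold along every trajectory. They therefore control the last iterate under arbitrarily correlated noise.

### 1.1. Related Work

Gradient errors have mostly been studied for particular methods or parametric families [4–10], and the same is true of transients [11]. Integral quadratic constraints [3] automate such analyses, but they require the coefficients of the method. Work on the trade-off between speed and robustness [6, 8–10] asks how robust a well-designed method of a given rate can be. We bound the least robust one. Kerger et al. [12] transfer guarantees to inexact oracles for arbitrary algorithms by modifying the oracle's answers. In our setting the algorithm runs unchanged.

Our proof uses Zames–Falb multipliers [13, 14], in their noncausal form for exponential rates [15–17]. Kharitenko and Scherer [18] showed that such multipliers are necessary for stability when all dimensions are considered. Pokutta and Stellato [19] and Pasechnyuk-Vilensky and Takáč [20] obtained the exact nominal rates of Nesterov's method and the heavy-ball method by separation arguments. Step 2 in the proof of Theorem 4.2 adapts their argument, including the additional coordinate of [20], and we claim no new idea there.

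The existence of a multiplier does not by itself bound any constant. We obtain the constants by reading the multiplier as a killed random walk and taking its Wiener–Hopf factorization [22]. Factoring multipliers is classical [13, 21], and the inequalities (4.4) below are a discrete form of Vigon's relations between ladder heights [23]. To our knowledge, their use to derive robustness from the rate alone is new.

**Outline:** Section 2 describes the algorithms and assumptions. Section 3 states the results, and Section 4 proves the main one. Section 5 gives applications and Section 6 concludes. The appendices contain the proofs for networks and the lower bounds.

## 2. Preliminaries and Problem Setup

### 2.1. Definitions

Fix $0<\mu<L$ and let $\kappa=L/\mu$. We denote by $\mathcal F_d$ the set of $\mu$-strongly convex functions on $\mathbb R^d$ with $L$-Lipschitz gradient. All norms are Euclidean.

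There are $m\ge1$ agents with objectives $f_1,\dots,f_m\in\mathcal F_d$, and $x_*$ minimizes their sum. Ordinary minimization is the case $m=1$. For $x=(x^1,\dots,x^m)$ we write $\nabla f(x)=(\nabla f_i(x^i))_i$. Matrices of size $m\times m$ act on the agent index, and $\Pi=\mathbf 1\mathbf 1^\top/m$.

An *algorithm* is a sequence of real $m\times m$ matrices $H_0,H_1,\dots$. Its nominal and disturbed dynamics are

$$x_{k+1}=x_k-\sum_{j=0}^kH_j\nabla f(x_{k-j}),\tag{2.1}$$

$$z_{k+1}=z_k-\sum_{j=0}^kH_j\big(\nabla f(z_{k-j})+e_{k-j}\big).\tag{2.2}$$

All agents start from a common point. The disturbances $e_k$ are arbitrary and may depend on the trajectory.

We identify sequences with formal power series, such as $H(w)=\sum_jH_jw^j$, so that products are convolutions. The algorithm can be implemented with finite memory when $H$ is rational, but we do not require this.

**Assumption 2.1.** The diagonal entries of $H_0$ are nonzero. That is, each agent uses its latest gradient.

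### 2.2. Nominal Convergence of Algorithms

**Assumption 2.2.** There is a $\rho\in(0,1)$ such that, for every $d$, all $f_1,\dots,f_m\in\mathcal F_d$, and every common initial point, the iterates of (2.1) satisfy

$$\limsup_{k\to\infty}|x_k^i-x_*|^{1/k}\le\rho,\qquad i=1,\dots,m.$$

This assumption is purely asymptotic. It contains no transient bound and no uniformity over objectives beyond the rate itself.

**Example 2.3.** Consider the momentum method

$$s_{k+1}=s_k+\pi_1(s_k-s_{k-1})-h\nabla f(x_k),\qquad x_k=s_k+\pi_2(s_k-s_{k-1}),$$

with $s_{-1}=s_0$. It has the form (2.1) with $H(w)=h(1+\pi_2-\pi_2w)/(1-\pi_1w)$. Assumption 2.2 holds with $\rho=1-1/(2\sqrt\kappa)$ for Nesterov's tuning [25], and with $\rho=1-1/\sqrt\kappa$ for the triple momentum tuning [26]. Gradient tracking [28] with mixing matrix $\mathsf W$ has $H(w)=h(1-w)^2(I-w\mathsf W)^{-2}$.

## 3. Main Results

Our main result concerns a single agent. It is proved in Section 4.

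**Theorem 3.1.** *Let $m=1$ and let Assumptions 2.1 and 2.2 hold. Then, for every $d$, every $f\in\mathcal F_d$, and every disturbance sequence, the iterates of (2.2) satisfy*

$$|z_k-x_*|\le c_0\,\rho^k|z_0-x_*|+\frac6{L-\mu}\sum_{n=1}^k\Gamma_n|e_{k-n}|,\qquad k\ge0,\tag{3.1}$$

*where*

$$c_0=\frac{6}{(\kappa-1)(1-\rho)^3},\qquad \Gamma_n=\rho^n\,\frac{1-\rho^n}{1-\rho}.$$

*If $|e_j|\le\delta$ for all $j$, the last term of (3.1) is at most $\dfrac{3\delta}{(L-\mu)(1-\rho)^2}$.*

This gives a bound of the form in [1, Theorem 3.1], in which the product of $L_V$ and the disturbance Lipschitz constant is replaced by $6\rho/((L-\mu)(1-\rho))$. The theorem also has content when $e=0$: the asymptotic rate holds at every iteration, with a universal constant and without any factor polynomial in $k$.

Substituting an accelerated rate gives the following.

**Corollary 3.2.** *In the setting of Theorem 3.1, let $\kappa\ge2$, $\rho=1-\vartheta/\sqrt\kappa$, and $|e_j|\le\delta$. Then*

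$$|z_k-x_*|\le\frac{12\sqrt\kappa}{\vartheta^3}\,\rho^k|z_0-x_*|+\frac6{\vartheta^2}\,\frac\delta\mu .$$

A constant error of size $\delta$ moves the minimizer of $\mu|x|^2/2$ by $\delta/\mu$, so no convergent algorithm has a gain below $1/\mu$. Acceleration thus forces the optimal order of the gain.

**Remark 3.3.** Time invariance cannot be dropped. Let $N\ge2\kappa$, write $g_k=\nabla f(x_k)$, and set

$$x_{k+1}=x_k-\frac{g_k}{LN^2}\quad(k\text{ even}),\qquad x_{k+1}=x_{k-1}-\frac{g_{k-1}}L-\frac NL(g_k-g_{k-1})\quad(k\text{ odd}).$$

Each pair of steps contracts the distance to $x_*$ by the factor $1-1/\kappa+1/N\le1-1/(2\kappa)$. Yet one error of size $\delta$ at an odd step moves the iterate by $N\delta/L$, which is unbounded in $N$.

### 3.1. Extension to Networks

**Theorem 3.4.** *Let $m\ge1$, let Assumptions 2.1 and 2.2 hold, and let $|e^i_k|\le\delta$ for all $i$ and $k$. With $D=L|z_0^1-x_*|+\max_i|\nabla f_i(x_*)|$,*

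$$\frac1m\sum_{i=1}^m|z_k^i-x_*|\le\frac{L+\mu}{(L-\mu)^2}\left(\frac{12\,D\,\rho^k}{(1-\rho)^3}+\frac{9\,\delta}{(1-\rho)^{5/2}}\right).$$

The proof is in Appendix A. The network may be directed and of any size, and it enters only through $\rho$.

### 3.2. Sharpness of the Bounds

**Theorem 3.5.** *Let $d=1$, $f_i(x)=\mu x^2/2$, and $z_0=0$. Each of the following bounds holds for some algorithm with rational $H$ that satisfies Assumptions 2.1 and 2.2.*

*(i) Let $m=1$ and $1-1/\sqrt\kappa\le\rho<1$. For any given even $n\ge2$, a single error $e_0$ produces $|z_n|\ge\Gamma_n|e_0|/(L-\mu)$. Moreover, errors bounded by $\delta$ can produce*

$$\limsup_{k\to\infty}|z_k|\ge\frac{\rho^2\,\delta}{4(L-\mu)(1-\rho)^2}.$$

*(ii) Let $m=2$ and $1-1/(10\kappa)\le\rho<1$. Errors bounded by $\delta$ can produce*

$$\limsup_{k\to\infty}\frac{|z^1_k|+|z_k^2|}2\ge\frac{\delta}{16(L-\mu)(1-\rho)^{5/2}}.$$

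The proof is in Appendix B. Part (i) covers every achievable rate (see Remark 4.6). It shows that the factor $6$ in the disturbance term of (3.1) cannot be lowered below $1$. Part (ii) shows that two agents can be more fragile than any single agent with the same rate.

### 3.3. Relation to Interconnected Systems

The small-gain result in [1] requires a sufficiently small coupling. Theorem 3.1 gives an explicit threshold.

**Corollary 3.6.** *In the setting of Theorem 3.1, let $\tau=(1+\rho)/2$ and $\epsilon_0=(L-\mu)(1-\rho)^2/16$. Suppose that, for some $\eta\ge0$,*

$$|e_k|\le\eta\tau^k+\epsilon_0\max_{0\le j\le k}\tau^{k-j}|z_j-x_*|,\qquad k\ge0.$$

*Then $|z_k-x_*|\le\big(2c_0|z_0-x_*|+\eta/\epsilon_0\big)\tau^k$.*

*Proof.* We have

$$\sum_{n\ge1}\Gamma_n\tau^{-n}=\frac{\rho\tau}{(\tau-\rho)(\tau-\rho^2)}=\frac{2\rho(1+\rho)}{(1+2\rho)(1-\rho)^2}\le\frac4{3(1-\rho)^2}.$$

By (3.1), the quantity $E_k=\max_{j\le k}\tau^{-j}|z_j-x_*|$ therefore satisfies $E_k\le c_0|z_0-x_*|+(\eta+\epsilon_0E_k)/(2\epsilon_0)$. Solving for $E_k$ gives the claim. ∎

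## 4. Proof of Theorem 3.1

The proof rests on a converse theorem, which factors every algorithm of rate $\rho$ into a passive system and two filters built from nonnegative coefficients. These factors define a Lyapunov function of the history of the iteration. We allow any $m$ until Section 4.3.

### 4.1. A Converse Theorem

Define

$$P=\frac{wH(w)}{1-w},\qquad G=(I+\mu P)^{-1}(I+LP).$$

Then $G(0)=I$, and (2.2) reads $z=z_0/(1-w)-P(\nabla f(z)+e)$. For any sequences $y$ and $g$, put $p=g-\mu y$ and $q=Ly-g$. Since $(I+\mu P)(q+Gp)=(L-\mu)(y+Pg)$,

$$y=-Pg\iff q=-Gp.\tag{4.1}$$

By Moreau's theorem [24], the proximal maps of closed proper convex functions are exactly the $1$-Lipschitz gradients of convex functions. We apply this to the map $(L-\mu)y\mapsto Ly-\nabla f(y)$. It follows that the relation

$$g=\nabla f(y)\iff g-\mu y\in\partial\phi(Ly-g)\tag{4.2}$$

associates a closed proper convex $\phi$ with every $f\in\mathcal F_d$, and an $f\in\mathcal F_d$ with every such $\phi$.

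**Definition 4.1.** Let $0<r<1$. Two series $a=\sum_{n\ge1}a_nw^n$ and $b=\sum_{n\ge1}b_nw^n$ with nonnegative coefficients form an *$r$-admissible pair* if

$$a(r^{-2})\le1,\qquad b(r^{-2})\le1,\tag{4.3}$$

$$a_n\ge\sum_{t\ge1}r^{-2t}b_ta_{n+t},\qquad b_n\ge\sum_{t\ge1}r^{-2t}a_tb_{n+t}\qquad(n\ge1).\tag{4.4}$$

Write $1/(1-a)=\sum_{j\ge0}\bar a_jw^j$. Condition (4.3) implies

$$a(s)\le r^2s\quad(0\le s\le r^{-2}),\qquad\sum_{n>j}a_n\le r^{2j+2},\qquad0\le\bar a_j\le r^{2j}.\tag{4.5}$$

The last bound follows by induction from $\bar a_j=\sum_{n=1}^ja_n\bar a_{j-n}$. The same bounds hold for $b$.

**Theorem 4.2.** *Let Assumptions 2.1 and 2.2 hold. Then:*

*(i) $G$ converges on $|w|<1/\rho$, and $G(1)=I+(\kappa-1)\Pi$.*

*(ii) There are $\lambda_i>0$ and $\rho$-admissible pairs $(a^{(i)},b^{(i)})$ such that, with $\Lambda=\operatorname{diag}(\lambda_i)$, $A=\operatorname{diag}(a^{(i)})$, and $B=\operatorname{diag}(b^{(i)})$, the function*

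$$F=\Lambda^{1/2}(I-A)\,G\,(I-B)^{-1}\Lambda^{-1/2}\tag{4.6}$$

*satisfies $F(w)+F(w)^*\succeq0$ for $|w|<1/\rho$.*

*Proof.* **Step 1: Quadratics.** Run (2.1) from $x_0=0$ on the scalar functions $f_i(x)=\mu(x-c^i)^2/2$. Then $(1-w)x=(G-I)c/(\kappa-1)$. Hence $G_kc=(\kappa-1)(x_k-x_{k-1})$ for $k\ge1$. Since $x_k\to\Pi c$ with rate $\rho$ for every $c\in\mathbb R^m$, (i) follows.

**Step 2: A multiplier.** Fix $r\in(\rho,1)$. Let $\mathcal N$ be the set of nonnegative arrays $(\nu^i_n)_{i\le m,\,n\in\mathbb Z}$ with

$$\sum_i\nu_0^i=1,\qquad\sum_{n\ne0}\nu^i_nr^{n}\le\nu^i_0,\qquad\sum_{n\ne0}\nu^i_nr^{-n}\le\nu^i_0.$$

This set is convex. It is compact in $\ell^1$, because it is closed and $\nu^i_n\le r^{|n|}$. Put $M_\nu(\zeta)=\operatorname{diag}\big(\nu_0^i-\sum_{n\ne0}\nu_n^i\zeta^n\big)$. We claim that some $\nu\in\mathcal N$ satisfies

$$\operatorname{Re}\,\psi^*M_\nu(\zeta)G(\zeta/r)\psi\ge0\qquad\text{for all }|\zeta|=1,\ \psi\in\mathbb C^m.\tag{4.7}$$

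Suppose not. We will construct a nominal trajectory that decays no faster than $r^k$.

By compactness, there are finitely many pairs $(\zeta_t,\psi_t)$, $t\le J$, such that every $\nu$ violates (4.7) at one of them. The corresponding linear image of $\mathcal N$ in $\mathbb R^J$ can thus be strictly separated from the nonnegative orthant. Absorbing the separating weights into the $\psi_t$, we obtain

$$\sum_t\operatorname{Re}\,\psi_t^*M_\nu(\zeta_t)G(\zeta_t/r)\psi_t<0\qquad\text{for all }\nu\in\mathcal N.\tag{4.8}$$

For $k\ge0$, define vectors in $\mathbb C^J\cong\mathbb R^{2J}$ by

$$p_k^i=\big(r^k\zeta_t^{-k}\psi^i_t\big)_t,\qquad\hat q^i_k=-\big(r^k\zeta_t^{-k}(G(\zeta_t/r)\psi_t)^i\big)_t.$$

Then $\langle p_k^i,\hat q_j^i\rangle=r^{k+j}\gamma^i_{k-j}$, where $\gamma_n^i=-\operatorname{Re}\sum_t\zeta_t^n\,\overline{\psi_t^i}\,(G(\zeta_t/r)\psi_t)^i$.

Fix an agent and drop its index. Applying (4.8) to arrays supported on this agent gives

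$$\max\Big\{\sum_{n\ne0}\nu_n\gamma_n:\ \nu\ge0,\ \sum_{n\neq0}\nu_nr^{\pm n}\le1\Big\}<\gamma_0.$$

Both constraints are strict at $\nu=0$. Lagrange duality over finitely supported $\nu$ therefore gives $\theta_1,\theta_2\ge0$ and $\varepsilon>0$ with

$$\gamma_n\le\theta_1r^n+\theta_2r^{-n}\quad(n\ne0),\qquad\gamma_0=\theta_1+\theta_2+2\varepsilon.$$

In particular $p_0\ne0$. With $\phi_k=(\theta_2+\varepsilon)r^{2k}$ we get, for $k\ne j$,

$$\phi_j-\phi_k-\langle p_k,\hat q_j-\hat q_k\rangle\ge\varepsilon(r^{2k}+r^{2j}).$$

Now set $q_k=-\sum_{j=0}^kG_jp_{k-j}$ for the stacked sequences. Since $\sum_j\|G_j\|r^{-j}<\infty$, we have $q_k-\hat q_k=o(r^k)$. Hence, for each agent, the numbers

$$Q_{kj}=\phi_j-\phi_k-\langle p_k,q_j-q_k\rangle$$

are bounded, and there is an $N$ such that $Q_{kj}\ge0$ for $k,j\ge N$.

One additional coordinate repairs the remaining pairs. Run (2.1) from the point $1$ on $f_i(x)=\sigma_ix^2/2$, where $\sigma\in(\mu,L)^m$. Each $x_k^i$ is a polynomial in $\sigma$. By Assumption 2.1, its restriction to the $i$-th coordinate axis has degree exactly $k$. We can thus choose $\sigma$ so that, for each $i$, the numbers $x_0^i,x_1^i,\dots$ are nonzero and distinct. They tend to zero by Assumption 2.2. The data

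$$p'_k=(\sigma_i-\mu)x^i_k,\qquad q'_k=(L-\sigma_i)x^i_k,\qquad\phi_k'=p_k'q_k'/2$$

have $Q'_{kj}=(\sigma_i-\mu)(L-\sigma_i)(x^i_k-x^i_j)^2/2$. This is bounded away from zero over the pairs with $k\ne j$ and $\min(k,j)<N$. Append a sufficiently large multiple of this run as a new coordinate, and add the corresponding values $\phi'_k$. The combined data satisfy $Q_{kj}\ge0$ for all $k,j$ and all agents.

For each agent, $\phi(q)=\sup_k\{\phi_k+\langle p_k,q-q_k\rangle\}$ is now finite and convex, and $p_k\in\partial\phi(q_k)$. Since $(q_k,p_k)\to0$, also $0\in\partial\phi(0)$. By (4.2) we obtain functions $f_i\in\mathcal F_{2J+1}$, all minimized at $0$. By (4.1), $y_k=(p_k+q_k)/(L-\mu)$ is a trajectory of (2.1) for these functions, from a common initial point. However, $(L-\mu)|y_k^i|\ge|p_k^i|$, and $|p_k^i|$ is at least a positive multiple of $r^k$. This contradicts Assumption 2.2 and proves (4.7).

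**Step 3: Factorization.** Consider an agent with $\nu_0>0$, and scale its array so that $\nu_0=1$. Write $\nu(s)=\sum_{n\ne0}\nu_ns^n$. Then $\nu(r^{\pm1})\le1$ and $\nu(1)\le2/(r+1/r)<1$.

For a Laurent series $\chi$, let $\chi_+$ collect the positive powers and $\chi_-$ the remaining ones. Define

$$\chi^{(0)}=0,\qquad\chi^{(t+1)}=\nu+\chi_+^{(t)}\chi_-^{(t)}.$$

The coefficients are nonnegative and nondecreasing in $t$. At each $s\in\{r,1,1/r\}$ we have $\chi^{(t)}_\pm(s)\le\nu(s)\le1$. Indeed, by induction,

$$\chi_+^{(t+1)}=\nu+\chi_+^{(t)}\chi_-^{(t)}-\chi_-^{(t+1)}\le\nu-\chi_-^{(t)}\big(1-\chi_+^{(t)}\big)\le\nu$$

at these points, and likewise for $\chi_-^{(t+1)}$. By monotone convergence, the limit $\chi=\sum_n\chi_ns^n$ obeys the same bounds and satisfies

$$1-\nu=(1-\chi_+)(1-\chi_-).$$

Let $\lambda=1-\chi_0\ge1-\nu(1)>0$, and put $a_n=r^n\chi_n$ and $b_n=r^n\chi_{-n}/\lambda$ for $n\ge1$. Then $a(r^{-2})=\chi_+(1/r)\le1$ and $b(r^{-2})=(\chi_-(r)-\chi_0)/\lambda\le1$. For $|\zeta|=1$ and $w=\zeta/r$,

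$$1-\nu(\zeta)=\lambda\,(1-a(w))\,\overline{(1-b(w))}.$$

Comparing the coefficients of $\zeta^{n}$ gives $a_n-\sum_tr^{-2t}b_ta_{n+t}=r^n\nu_n/\lambda\ge0$. The coefficients of $\zeta^{-n}$ give the other half of (4.4). So $(a,b)$ is $r$-admissible.

Undo the scaling, and take $\lambda=0$ and $a=b=0$ for agents with $\nu_0=0$. This gives $M_\nu=(I-B)^*\Lambda(I-A)$ on $|w|=1/r$, with $\Lambda\succeq0$ and $\Lambda\neq0$. By (4.5), $|b^{(i)}(w)|\le r$ for $|w|\le1/r$. Thus (4.7) says that

$$\Lambda(I-A)G(I-B)^{-1}\tag{4.9}$$

has a positive semidefinite Hermitian part on $|w|=1/r$. By the minimum principle for harmonic functions, the same holds for $|w|\le1/r$.

**Step 4: The limit $r\downarrow\rho$.** Normalize $\operatorname{tr}\Lambda=1$, and pass to a sequence $r\downarrow\rho$ along which $\Lambda$ and all coefficients converge. By Fatou's lemma, the limiting pairs are $\rho$-admissible. Since $a_n,b_n\le r^{2n}$, the values $A(w)$ and $B(w)$ converge for $|w|<1/\rho$. So the limit of (4.9) has a positive semidefinite Hermitian part on this disk.

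At $w=1$, congruence with $I-B(1)$ yields

$$\Omega G(1)+G(1)\Omega\succeq0,\qquad\Omega=\operatorname{diag}(\omega_i):=\Lambda(I-A(1))(I-B(1)).\tag{4.10}$$

If some $\omega_i$ were zero, the $i$-th diagonal entry of $\Omega G(1)+G(1)\Omega$ would vanish. Then so would the off-diagonal entries $(\omega_i+\omega_j)(\kappa-1)/m$, forcing $\Lambda=0$. Hence $\Lambda\succ0$, and congruence of (4.9) with $\Lambda^{-1/2}$ proves (ii). ∎

### 4.2. The Lyapunov Function

The Lyapunov function has one part from the objective and one from the algorithm. The next two lemmas show that each part is nonnegative at every time.

**Lemma 4.3.** *Let $(a,b)$ be $\rho$-admissible. Let $\phi$ be closed, proper, and convex with $0\in\partial\phi(0)$, and let $p_k\in\partial\phi(q_k)$ for $k\ge0$. Then, for every $N\ge0$,*

$$\sum_{k=0}^N\rho^{-2k}\big\langle((1-b)p)_k,((1-a)q)_k\big\rangle\ge0.$$

*Proof.* The sum equals $\sum_{s,j=0}^NW_{sj}\langle p_s,q_j\rangle$, where

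$$W_{sj}=\sum_{k=\max(s,j)}^N\rho^{-2k}(1-b)_{k-s}(1-a)_{k-j}.$$

For $n=s-j\ge1$, including negative $j$, (4.4) gives

$$W_{sj}=\rho^{-2s}\Big(-a_n+\sum_{t=1}^{N-s}\rho^{-2t}b_ta_{n+t}\Big)\le0.$$

Here it is essential that truncating the sum removes only nonnegative terms. Consequently,

$$\sum_{j=0}^NW_{sj}\ge\sum_{j=-\infty}^NW_{sj}=(1-a(1))\,\rho^{-2s}\Big(1-\sum_{t=1}^{N-s}\rho^{-2t}b_t\Big)\ge0.$$

By symmetry, $W_{sj}\le0$ for $s<j$, and the column sums are nonnegative.

Normalize $\phi(0)=0$, so that $\phi$ and its conjugate $\phi^*$ are nonnegative. We have $\langle p_s,q_j\rangle\le\phi^*(p_s)+\phi(q_j)$, with equality for $s=j$. The sum is therefore at least $\sum_{s,j}W_{sj}(\phi^*(p_s)+\phi(q_j))\ge0$. ∎

From now on, sequences are indexed by $\mathbb Z$ and are bounded on negative times. All filters that we apply have absolutely summable coefficients, so the convolutions are well defined and associative.

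**Lemma 4.4.** *Let $F$ be as in Theorem 4.2, let $Y=FU$, and define*

$$S_k=\sum_{j<k}\rho^{2(k-j)}\langle U_j,Y_j\rangle,\qquad C_k=\tfrac12(Y_k-U_k).$$

*Then $S_k\ge|C_k|^2$ and $\rho^{-2}S_{k+1}=S_k-|C_k|^2+|U_k+C_k|^2$.*

*Proof.* The identity follows from $\langle U_k,Y_k\rangle=|U_k+C_k|^2-|C_k|^2$. Since $F(0)=I$, both $S_k$ and $C_k$ depend only on the $U_j$ with $j<k$.

Suppose first that $U$ is finitely supported in $j<k$. Parseval's identity on $|w|=1/r$ gives $\sum_jr^{-2j}\langle U_j,Y_j\rangle\ge0$ for every $r>\rho$, and hence $S_k\ge0$. By truncation and dominated convergence, $S_k\ge0$ for all $U$ and $k$. Applying this to $S_{k+1}$, with $U_k$ replaced by $-C_k$, gives $S_k\ge|C_k|^2$. ∎

Consider now a trajectory of (2.2). Let $g_*=(\nabla f_i(x_*))_i$, and for $k\ge0$ put

$$y_k=z_k-x_*,\qquad g_k=\nabla f(z_k)-g_*,\qquad p_k=g_k-\mu y_k,\qquad q_k=Ly_k-g_k.$$

Set $p_k=q_k=0$ for $k<0$. We treat the initial condition as a disturbance acting in the past:

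$$(e_k^p,e_k^q)=\begin{cases}(e_k,\ e_k),&k\ge0,\\ (-g_*-\mu y_0,\ -g_*-Ly_0),&k<0.\end{cases}$$

Then, on all of $\mathbb Z$,

$$q-e^q=-G(p+e^p).\tag{4.11}$$

To see this, note that $\Pi g_*=0$ and $\Pi y_0=y_0$, so $G(1)(g_*+\mu y_0)=g_*+Ly_0$. Thus the constant sequences formed by the values at negative times satisfy (4.11). After they are subtracted, what remains is (4.1) applied to $z_k-z_0$ and $\nabla f(z_k)+e_k$.

Define the filtered signals

$$u=\Lambda^{1/2}(I-B)p,\quad v=\Lambda^{1/2}(I-A)q,\quad\beta=\Lambda^{1/2}(I-B)e^p,\quad\alpha=\Lambda^{1/2}(I-A)e^q,$$

and put $\Delta=(\alpha-\beta)/2$ and $\Sigma=(\alpha+\beta)/2$. By (4.11), the signals $U=u+\beta$ and $Y=\alpha-v$ satisfy $Y=FU$. Let $S_k$ and $C_k$ be as in Lemma 4.4, and set

$$T_k=\sum_{j<k}\rho^{2(k-j)}\langle u_j,v_j\rangle,\qquad V_k=\sqrt{S_k+T_k}.$$

We have $T_k\ge0$ by Lemma 4.3 and (4.2), applied to each function $y\mapsto f_i(x_*+y)-\langle g_*^i,y\rangle$.

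**Proposition 4.5.** *For all $k\in\mathbb Z$,*

$$V_{k+1}\le\rho\,\big(V_k+|\Delta_k|+|\Sigma_k|\big),\qquad|u_k\pm v_k|\le2\big(V_k+|\Delta_k|\big).$$

*Proof.* Let $N_k=S_k-|C_k|^2\ge0$. Since $\rho^{-2}T_{k+1}=T_k+\langle u_k,v_k\rangle$, we can define $X_k\ge0$ by

$$X_k^2=N_k+T_k+\big|\tfrac{u_k+v_k}2\big|^2=N_k+\rho^{-2}T_{k+1}+\big|\tfrac{u_k-v_k}2\big|^2.$$

All terms are nonnegative, so $|u_k\pm v_k|\le2X_k$. Next, $C_k=\Delta_k-(u_k+v_k)/2$ and $U_k+C_k=\Sigma_k+(u_k-v_k)/2$. Lemma 4.4 then gives

$$V_k^2=N_k+T_k+\big|\tfrac{u_k+v_k}2-\Delta_k\big|^2,\qquad\rho^{-2}V_{k+1}^2=N_k+\rho^{-2}T_{k+1}+\big|\tfrac{u_k-v_k}2+\Sigma_k\big|^2.$$

The triangle inequality yields $X_k\le V_k+|\Delta_k|$ and $V_{k+1}\le\rho(X_k+|\Sigma_k|)$. ∎

The value $V_k$ is constant for $k\le0$. Unrolling the recursion from $-\infty$ therefore gives

$$|u_k\pm v_k|\le2Z_k,\qquad Z_k:=|\Delta_k|+\sum_{j<k}\rho^{k-j}\big(|\Delta_j|+|\Sigma_j|\big).\tag{4.12}$$

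### 4.3. Completion of the Proof

*Proof of Theorem 3.1.* Here $m=1$ and $g_*=0$, and we may take $\Lambda=1$. The signals $\Delta$ and $\Sigma$ are linear in $(e,y_0)$, so we bound the two contributions to $Z_k$ separately.

The disturbance contributes $\Delta=\frac{b-a}2e$ and $\Sigma=(1-\frac{a+b}2)e$. The error $e_k$ does not enter $Z_k$. By (4.5), the total weight of $|e_{k-n}|$ for $n\ge1$ is at most

$$\rho^n+\sum_{t=1}^n\rho^{n-t}(a_t+b_t)\le\rho^n\big(1+a(1/\rho)+b(1/\rho)\big)\le3\rho^n.$$

The initial condition contributes at most $\rho^k\sum_{j\in\mathbb Z}\rho^{-j}(|\alpha_j|+|\beta_j|)$, with $\alpha$ and $\beta$ computed for $e=0$. In that case $|\alpha_j|=L|y_0|(1-a(1))$ for $j<0$, and $|\alpha_j|=L|y_0|\sum_{n>j}a_n$ for $j\ge0$. Moreover,

$$\sum_{j\ge0}\rho^{-j}\sum_{n>j}a_n\le\sum_na_n\sum_{j=0}^{n-1}\rho^{-2j}=\frac{a(\rho^{-2})-a(1)}{\rho^{-2}-1}\le\frac{1-a(1)}{2(1-\rho)}.$$

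Treating $\beta$ in the same way, we find that this contribution is at most

$$\frac{3\rho^k|y_0|}{2(1-\rho)}\Big(L(1-a(1))+\mu(1-b(1))\Big).$$

Since $F(0)=1$, Harnack's inequality gives

$$\kappa\,\frac{1-a(1)}{1-b(1)}=F(1)\le\frac{1+\rho}{1-\rho}.\tag{4.13}$$

Hence $L(1-a(1))+\mu(1-b(1))\le2\mu/(1-\rho)$, and altogether

$$Z_k\le\frac{3\mu\rho^k}{(1-\rho)^2}|y_0|+3\sum_{n=1}^k\rho^n|e_{k-n}|.\tag{4.14}$$

It remains to invert the filters. We have

$$(L-\mu)y_k=p_k+q_k=\sum_{j=0}^k\Big(\frac{\bar a_j+\bar b_j}2(u+v)_{k-j}+\frac{\bar b_j-\bar a_j}2(u-v)_{k-j}\Big).$$

By (4.12) and (4.5), the $j$-th term has norm at most $2\max(\bar a_j,\bar b_j)Z_{k-j}\le2\rho^{2j}Z_{k-j}$. Inserting (4.14) and using $\sum_{j=0}^{n-1}\rho^{2j}\rho^{n-j}=\Gamma_n$ proves (3.1). The last claim follows from

$$\sum_{n\ge1}\Gamma_n=\frac{\rho}{(1-\rho)(1-\rho^2)}\le\frac1{2(1-\rho)^2}.\qquad∎$$

**Remark 4.6.** Since $a(1)\le\rho^2$, inequality (4.13) implies $\kappa\le(1-\rho)^{-2}$. This recovers the known limit $\rho\ge1-1/\sqrt\kappa$ [27] for the present class of algorithms.

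## 5. Applications to Learning Algorithms

In the following examples, the algorithm is any method with $m=1$ that satisfies Assumptions 2.1 and 2.2.

### 5.1. Example: Event-Based Communication

A server minimizes an average $f\in\mathcal F_d$ of client losses. A client transmits its gradient only when it differs by more than $\delta_k$ from the last one it sent. The server's gradient error is then at most $\delta_k$.

For a constant threshold $\delta$, Theorem 3.1 bounds the limiting error by $3\delta/((L-\mu)(1-\rho)^2)$. For $\delta_k=\eta\tau^k$ with $\tau=(1+\rho)/2$, Corollary 3.6 gives convergence to $x_*$ at rate $\tau$. Theorem 3.4 provides the corresponding constant-threshold bound when the agents of a decentralized method reuse outdated gradients.

### 5.2. Example: Performative Prediction

Let $f_\theta\in\mathcal F_d$ be the expected loss under the distribution induced by the deployed model $\theta$. Assume that $|\nabla f_\theta(x)-\nabla f_{\theta'}(x)|\le\epsilon|\theta-\theta'|$. For $\epsilon<\mu$, there is a unique $x_*$ that minimizes $f_{x_*}$ [29].

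An algorithm that deploys each iterate receives $\nabla f_{z_k}(z_k)$. This is (2.2) with $f=f_{x_*}$ and $|e_k|\le\epsilon|z_k-x_*|$. Let $\kappa\ge2$ and $\rho=1-\vartheta/\sqrt\kappa$. Corollary 3.6 then gives the rate $1-\vartheta/(2\sqrt\kappa)$ whenever $\epsilon\le\vartheta^2\mu/32$. The order $\mu$ cannot be improved, because $f_\theta(x)=\mu(x-\theta-1)^2/2$ has $\epsilon=\mu$ and no such $x_*$.

### 5.3. Example: Noise Injection

Suppose that random noise with $\mathbb E|e_k|^2\le\sigma^2$ is added to the gradients, for instance for privacy. Applying Minkowski's inequality to (3.1) gives

$$\big(\mathbb E|z_k-x_*|^2\big)^{1/2}\le c_0\rho^k|z_0-x_*|+\frac{3\sigma}{(L-\mu)(1-\rho)^2}.$$

This needs neither independence nor the twice differentiable dynamics assumed in the stochastic result of [1]. In return, it does not capture the averaging of independent zero-mean noise, which gives smaller bounds for particular methods [10].

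## 6. Conclusions

For time-invariant gradient methods on smooth strongly convex functions, the nominal rate controls both the transient and the response to gradient errors. The worst possible gain has order $(1-\rho)^{-2}$ for one agent and $(1-\rho)^{-5/2}$ for networks. Two questions remain open here. The first is whether independent zero-mean noise admits a smaller universal exponent. The second is which additional hypothesis yields a comparable bound for time-varying methods, where Remark 3.3 shows that the rate is not enough.

## References

[1] G. D. Er, S. Trimpe, and M. Muehlebach, *A systems-theoretic view on the convergence of algorithms under disturbances*, arXiv preprint, December 2025.

[2] F. Dörfler, Z. He, G. Belgioioso, S. Bolognani, J. Lygeros, and M. Muehlebach, *Toward a systems theory of algorithms*, IEEE Control Syst. Lett., 8 (2024).

[3] L. Lessard, B. Recht, and A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim., 26 (2016).

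[4] M. Schmidt, N. Le Roux, and F. Bach, *Convergence rates of inexact proximal-gradient methods for convex optimization*, arXiv:1109.2415.

[5] O. Devolder, F. Glineur, and Y. Nesterov, *First-order methods of smooth convex optimization with inexact oracle*, Math. Program., 146 (2014).

[6] N. S. Aybat, A. Fallah, M. Gürbüzbalaban, and A. Ozdaglar, *Robust accelerated gradient methods for smooth strongly convex functions*, SIAM J. Optim., 30 (2020).

[7] O. Gannot, *A frequency-domain analysis of inexact gradient methods*, Math. Program., 194 (2022).

[8] M. Gürbüzbalaban, Y. Syed, and N. S. Aybat, *Accelerated gradient methods with biased gradient estimates: Risk sensitivity, high-probability guarantees, and large deviation bounds*, arXiv:2509.13628.

[9] B. Van Scoy and L. Lessard, *The speed–robustness trade-off for first-order methods with additive gradient noise*, arXiv preprint, 2021.

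[10] H. Mohammadi, M. Razaviyayn, and M. R. Jovanović, *Robustness of accelerated first-order algorithms for strongly convex optimization problems*, IEEE Trans. Automat. Control, 66 (2021).

[11] H. Mohammadi, S. Samuelson, and M. R. Jovanović, *Transient growth of accelerated optimization algorithms*, IEEE Trans. Automat. Control, 68 (2023).

[12] P. Kerger, M. Molinaro, H. Jiang, and A. Basu, *A universal transfer theorem for convex optimization algorithms using inexact first-order oracles*, arXiv:2406.00576.

[13] G. Zames and P. L. Falb, *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM J. Control, 6 (1968).

[14] J. C. Willems and R. W. Brockett, *Some new rearrangement inequalities having application in stability analysis*, IEEE Trans. Automat. Control, 13 (1968).

[15] R. A. Freeman, *Noncausal Zames–Falb multipliers for tighter estimates of exponential convergence rates*, American Control Conference, 2018.

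[16] S. Michalowsky, C. Scherer, and C. Ebenbauer, *Robust and structure exploiting optimisation algorithms: An integral quadratic constraint approach*, Internat. J. Control, 94 (2021).

[17] J. Zhang, P. Seiler, and J. Carrasco, *Noncausal FIR Zames–Falb multiplier search for exponential convergence rate*, arXiv:1902.09473.

[18] A. Kharitenko and C. W. Scherer, *On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities*, arXiv:2210.14992.

[19] S. Pokutta and B. Stellato, *The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization*, arXiv:2610.15125.

[20] D. Pasechnyuk-Vilensky and M. Takáč, *Two answers on heavy-ball dynamics*, arXiv:2610.09912.

[21] P. Seiler, *Stability analysis with dissipation inequalities and integral quadratic constraints*, IEEE Trans. Automat. Control, 60 (2015).

[22] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, 1971.

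[23] V. Vigon, *Simplifiez vos Lévy en titillant la factorisation de Wiener–Hopf*, PhD thesis, INSA de Rouen, 2002.

[24] J.-J. Moreau, *Proximité et dualité dans un espace hilbertien*, Bull. Soc. Math. France, 93 (1965).

[25] Y. Nesterov, *Lectures on Convex Optimization*, Springer, 2018.

[26] B. Van Scoy, R. A. Freeman, and K. M. Lynch, *The fastest known globally convergent first-order method for minimizing strongly convex functions*, IEEE Control Syst. Lett., 2 (2018).

[27] Y. Drori and A. Taylor, *On the oracle complexity of smooth strongly convex minimization*, J. Complexity, 68 (2022).

[28] A. Nedić, A. Olshevsky, and W. Shi, *Achieving geometric convergence for distributed optimization over time-varying graphs*, SIAM J. Optim., 27 (2017).

[29] J. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt, *Performative prediction*, International Conference on Machine Learning, 2020.

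## Appendix A. Lyapunov Analysis for Networks

*Proof of Theorem 3.4.* The additional difficulty is that the weights $\lambda_i$ may be unbalanced. We control them through (4.10).

Let $s=\Omega^{1/2}\mathbf 1$ and $t=\Omega^{-1/2}\mathbf 1$, so that $\langle s,t\rangle=m$. By (4.10), the symmetric part of

$$\Omega^{1/2}G(1)\Omega^{-1/2}=I+\tfrac{\kappa-1}m\,st^\top$$

is positive semidefinite. For $m\ge2$, the symmetric part of $st^\top$ has the eigenvalue $(m-|s||t|)/2$. Hence

$$\sqrt{\operatorname{tr}\Omega\,\operatorname{tr}\Omega^{-1}}=|s||t|\le m\,\frac{L+\mu}{L-\mu},\tag{A.1}$$

which is trivial for $m=1$. By (4.5), we also have $(1-\rho)^2\lambda_i\le\omega_i\le\lambda_i$.

Next we bound $Z_k$ in (4.12). The disturbances contribute at most $\delta\sqrt{\operatorname{tr}\Lambda}$ to $|\Delta_j|$, and at most twice that to $|\Sigma_j|$. By (4.5), the initial condition contributes at most $D\sqrt{\operatorname{tr}\Lambda}\,\min(1,\rho^{2j+2})$ to each of $|\alpha_j|$ and $|\beta_j|$. Summing over $j$ gives

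$$Z_k\le\frac{\sqrt{\operatorname{tr}\Lambda}}{1-\rho}\big(4D\rho^k+3\delta\big)\le\frac{\sqrt{\operatorname{tr}\Omega}}{(1-\rho)^2}\big(4D\rho^k+3\delta\big).\tag{A.2}$$

By (4.12), $|u_k|^2+|v_k|^2\le4Z_k^2$. Inverting the filters and applying the Cauchy–Schwarz inequality over the agents, we obtain

$$(L-\mu)\sum_i|y_k^i|\le2\sum_{j=0}^k\Xi_jZ_{k-j},\qquad\Xi_j^2=\sum_i\frac{(\bar a^{(i)}_j)^2+(\bar b^{(i)}_j)^2}{\lambda_i}.\tag{A.3}$$

From $\bar a_j,\bar b_j\le\rho^{2j}$ we get

$$\sum_j\rho^{-j}\Xi_j\le\frac{\sqrt{2\operatorname{tr}\Omega^{-1}}}{1-\rho}.$$

The same bound gives $\sum_j\rho^{-2j}\bar a_j^2\le\sum_j\bar a_j=1/(1-a(1))$, and likewise for $b$. Thus $\sum_j\rho^{-2j}\Xi_j^2\le2\operatorname{tr}\Omega^{-1}$, and the Cauchy–Schwarz inequality yields

$$\sum_j\Xi_j\le\sqrt{\frac{2\operatorname{tr}\Omega^{-1}}{1-\rho}}.$$

Insert these two estimates and (A.2) into (A.3), and apply (A.1). This proves the theorem with the constants $8\sqrt2<12$ and $6\sqrt2<9$. ∎

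**Remark A.1.** This proof used only conclusions (i) and (ii) of Theorem 4.2. Taking $\delta=0$ shows that they imply Assumption 2.2. Under Assumption 2.1, they therefore characterize the algorithms of rate $\rho$.

## Appendix B. Algorithms with the Largest Gain

*Proof of Theorem 3.5.* Every real rational $G$ with $G(0)=I$ defines an algorithm through $P=(G-I)(LI-\mu G)^{-1}$, and then $H_0=G_1/(L-\mu)$. By Remark A.1, it suffices to construct $G$ from (4.6) and to check $G(1)$ and the diagonal of $G_1$. For $f_i(x)=\mu x^2/2$ and $z_0=0$,

$$z=-\frac{G-I}{L-\mu}\,e.\tag{B.1}$$

We use the functions

$$\Phi(w)=\frac{1+\rho w}{1-\rho w},\qquad\Psi(w)=\frac{1-\rho^2w^2}{1+\rho^2w^2},$$

which have positive real part on $|w|<1/\rho$. Put $R=\Phi(1)$.

**(i)** Let $b=0$, $F=\theta\Phi(w)+(1-\theta)\Phi(-w)$, and $G=F/(1-a)$. We need $\theta\in[0,1]$ with $F(1)=\kappa(1-a(1))$. Such a $\theta$ exists whenever this number lies in $[1/R,R]$.

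- If $\kappa(1-\rho^4)\le R$, take $a=\rho^4w^2$. The lower limit holds because $1-\rho^4\ge1/R$.
- Otherwise take $a=\rho^2w$. Then $\kappa(1-\rho^2)\le R$, because $\rho\ge1-1/\sqrt\kappa$. Moreover $\kappa(1-\rho^2)>R/(1+\rho^2)\ge(R+1/R)/2$. Hence $\theta>1/2$, and all coefficients of $F$ are nonnegative.

In both cases, the even coefficients of $G$ are at least those of

$$\frac{1+\rho^2w^2}{(1-\rho^2w^2)(1-\rho^4w^2)}.$$

For even $n\ge2$ this gives

$$G_n\ge\rho^{2n}+2\rho^n\frac{1-\rho^n}{1-\rho^2}>\Gamma_n,\qquad\sum_{n\ge2\text{ even}}G_n\ge\frac1{(1-\rho^2)^2}-1>\frac{\rho^2}{4(1-\rho)^2}.$$

Both claims now follow from (B.1). For the second, take $e_k=\delta$ for even $k$ and $e_k=0$ for odd $k$.

Finally, $G_1\ne0$ except in the first case with $\theta=1/2$, which occurs only if $\kappa(1-\rho^2)^2=1$. For this value, use the construction with a slightly smaller $\rho$. This is possible because the two inequalities above are strict.

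**(ii)** Choose the admissible pairs and weights

$$(a^{(1)},b^{(1)})=(\rho^4w^2,0),\qquad a^{(2)}=b^{(2)}=\rho^2w,\qquad\lambda_1=\frac1{1-\rho^4},\qquad\lambda_2=\frac1{(1-\rho^2)^2}.$$

The condition on $G(1)$ becomes $F(1)=F_*$, where

$$F_*=E\big(I+(\kappa-1)\Pi\big)E,\qquad E=\operatorname{diag}\big(\sqrt{1-\rho^4},\,1\big).$$

Note that $(1-\rho^4)I\preceq F_*\preceq\kappa I$. Define

$$F=\Theta\,\Phi(w)+\tfrac12\Pi\,\Phi(-w)+\big(I-\tfrac12\Pi-\Theta\big)\Psi(w),\qquad\Theta=\frac{F_*-\frac1{2R}\Pi-\Psi(1)(I-\frac12\Pi)}{R-\Psi(1)}.$$

Then $F(0)=I$ and $F(1)=F_*$. Both $1/R$ and $\Psi(1)$ are at most $1-\rho^4$, so $\Theta\succeq0$. The hypothesis on $\rho$ gives $\rho\ge9/10$ and $\|\Theta\|\le\kappa/(R-1)\le1/18$. All three matrix coefficients of $F$ are therefore positive semidefinite, and $F+F^*\succeq0$ on $|w|<1/\rho$. The diagonal entries of $G_1$ equal $2\rho(\Theta_{ii}-1/4)$ and are nonzero.

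At $w=-1$ we have $F_{12}(-1)\ge R/4-1\ge3/(8(1-\rho))$. By (4.6),

$$G_{12}(-1)=\frac{\sqrt{1+\rho^2}}{(1-\rho^2)^{3/2}}\,F_{12}(-1)\ge\frac1{8(1-\rho)^{5/2}}.$$

For $e_k=(0,(-1)^k\delta)$, equation (B.1) gives $|z_k^1|\to G_{12}(-1)\,\delta/(L-\mu)$, which proves the claim. ∎
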